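# On the Large Deviations and the Higher Moments of the Number of Pivot Steps in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Introduction:** In the average-case model of Borgwardt (1987), the shadow vertex algorithm is applied to the linear program

$$\max_{x\in X}v^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le 1,\ i=1,\dots,m\},\tag{1}$$

where the $a_i$ are independent with a common rotationally symmetric law $\mu$. The vertices of $X$ correspond to the *boundary simplices* of $Y:=\operatorname{conv}(0,a_1,\dots,a_m)$, that is, to the facets of $Y$ that miss the origin. To pass from the objective $u$ to the objective $v$, the algorithm makes

$$s_{u,v}:=\#\{\text{boundary simplices met by }\operatorname{cone}(u,v)\text{ but not by }\mathbb R^+u\}\tag{2}$$

pivot steps. The average $s=s(X)$ of $s_{u,v}$ over independent uniform unit vectors $u,v$ measures the difficulty of the polyhedron itself.

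Responding to the request of Shamir (1987) for higher moments, Küfer (1993) bounded the variance of $s$ for fixed $n$ and regularly varying distributions in the unit ball $\Omega_n$. For the uniform distribution on the unit sphere $\omega_n$ he obtained

$$\operatorname{Var}(s)/\mathrm E^2(s)=O(1/m),\tag{3}$$

so a fixed relative deviation has probability $O(1/m)$.

We ask: *is a polyhedron that is one percent harder than expected as rare as one that is one percent easier?* On the sphere, $s$ is a sum of about $m$ small local contributions. An accident that lengthens one particular simplex path should also disappear in the average over all objectives. Both facts suggest probability $e^{-\Theta(m)}$ in either direction.

This is right for easy polyhedra and wrong for hard ones. On the sphere, hard polyhedra have probability $\exp(-\Theta((m\ln m)^{2/3}))$ for $n=3$ and $\exp(-\Theta(m^{3/8}\ln^{3/4}m))$ for $n=4$. For large fixed $n$ the power of $m$ is about $2/n$. The cause is a small set of constraints that forms as many vertices as the upper bound theorem permits, up to a constant, and puts them on the paths of a whole bundle of objectives.

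More generally, for fixed $n\ge3$ and a class of distributions containing Küfer's regularly varying class, we determine up to constant factors the $L^p$ norms of $s-\mathrm E(s)$ for $2\le p\le m/\ln^2m$, together with matching tail bounds. For $n\ge4$ we do the same for $s_{u,v}$.

The closest tail estimate known to us is theorem 15 of Bonnet, Dadush, Grupel, Huiberts and Livshyts (2021). It concerns the shadow in a fixed plane for a Poisson sample on the sphere, and we compare it with ours below. Vu (2005) proved exponential upper bounds for deviations of the volume and the vertex number of random polytopes. Hirsch and Willhalm (2022) studied upper deviations caused by small sets of points in spatial networks. They point out that Delaunay graphs fall outside their theory because of families of long, nearly parallel edges.

## Main results:

Throughout, $n$ is fixed and $q:=\lfloor n/2\rfloor$. The law $\mu$ is rotationally symmetric on $\Omega_n\setminus\{0\}$, and its radial tail $H(x):=\mathrm P(|a|\ge1-x)$ satisfies

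$$H(2x)\le C\,H(x),\qquad x>0.\tag{4}$$

This includes all regularly varying tails and the uniform distribution on $\omega_n$. Let $g(r):=\mathrm P(a^{(n)}>\cos r)$, where $a^{(n)}$ is the last coordinate. Define angles $\rho_p$ by

$$m\,g(\rho_p)=p\quad(1\le p\le m),\qquad \rho:=\rho_1.\tag{5}$$

We treat two cases together:

- **(A)** $Z=s$, with $n\ge3$ and $\kappa:=n-2$.
- **(B)** $Z=s_{u,v}$ for fixed linearly independent unit vectors $u,v$, with $n\ge4$ and $\kappa:=0$.

Put

$$\sigma:=\rho^{(\kappa-1)/2},\quad N:=\rho^{-(\kappa+1)},\quad \Phi(p):=\rho_p^{\kappa}\Big(\frac p{\ln m}\Big)^{q},\quad \Psi(p):=\sigma\sqrt p+\Phi(p).\tag{6}$$

Positive constants $c,C$ may change from line to line. They depend on $n$, on $\mu$ and, in case (B), on $u,v$, but never on $m$ or $p$. The sign $\asymp$ means equality up to such constants.

**Theorem 1:**

*Assume (4). In cases (A) and (B), for all sufficiently large $m$, we have $\mathrm E(Z)\asymp1/\rho$ and the following estimates.*

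i) *For $2\le p\le m/\ln^2m$:*

$$\big(\mathrm E|Z-\mathrm E(Z)|^p\big)^{1/p}\asymp\Psi(p).\tag{7}$$

ii) *For $1\le p\le m/\ln^2m$:*

$$\mathrm P\big(Z-\mathrm E(Z)\ge C\Psi(p)\big)\le e^{-p},\qquad \mathrm P\big(Z-\mathrm E(Z)\ge c\Psi(p)\big)\ge e^{-Cp}.\tag{8}$$

iii) *For $1\le p\le N$:*

$$\mathrm P\big(\mathrm E(Z)-Z\ge C\sigma\sqrt p\big)\le e^{-p},\qquad \mathrm P\big(\mathrm E(Z)-Z\ge c\sigma\sqrt p\big)\ge e^{-Cp}.\tag{9}$$

**Remarks on theorem 1:**

i) For regularly varying tails, the order of the mean is known from Borgwardt (1987) and Küfer (1993). The choice $p=2$ gives $\operatorname{Var}(s)/\mathrm E^2(s)\asymp\rho^{n-1}$. In Küfer's notation $\cos\rho=\tilde G(1/m)$, so his theorem 1 i) is sharp for every $n\ge3$.

ii) On the sphere, the bound of Bonnet et al. for deviations of probability $O(e^{-p})$ is of order $p^{(n+1)/2}m^{1/(2n-2)}+p^{n+1}$. In case (B) we obtain the exact order $\sqrt p\,m^{1/(2n-2)}+(p/\ln m)^q$. Their constants are explicit in $n$, whereas ours are not.

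For power tails, theorem 1 answers our question as follows.

**Corollary:**

*Let $H(x)\asymp x^\alpha$ on $(0,1]$ with $\alpha\ge0$, and put $\beta:=n-1+2\alpha$. Fix $\delta>0$, sufficiently small in the statements on lower deviations. The following hold as $m\to\infty$, with constants depending also on $\delta$.*

i) *For $n\ge3$:*

$$-\ln\mathrm P\big(s\ge(1+\delta)\mathrm E(s)\big)\asymp T:=\big(m^{n-1}\ln^{q\beta}m\big)^{1/(q\beta+n-2)},\tag{10}$$

$$-\ln\mathrm P\big(s\le(1-\delta)\mathrm E(s)\big)\asymp m^{(n-1)/\beta}.\tag{10.1}$$

ii) *For $n\ge4$ and fixed linearly independent $u,v$, the corresponding two orders for $s_{u,v}$ are $m^{1/(q\beta)}\ln m$ and $m^{1/\beta}$.*

The sphere has $\beta=n-1$ and the ball has $\beta=n+1$. The next theorem describes the hard polyhedra.

**Theorem 2:**

*In the situation of corollary i), condition on $s\ge(1+\delta)\mathrm E(s)$. With conditional probability tending to one,*

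$$\max_{x\in X}|x|-1\asymp(T/m)^{2/\beta},\tag{11}$$

*and there is a set of $O(T/\ln m)$ constraints such that the pivot steps into vertices formed by these constraints alone contribute at least $(\delta-o(1))\mathrm E(s)$ to $s$.*

**Remark on theorem 2:**

Since $T=o(m)$, a hard polyhedron is still close to the unit ball. Theorem 3 below shows that, in the worst case, a fixed degree of roundness does not lower the order of $s$ in $m$ at all.

## Proof of the main theorems—a worst-case result:

Put $d:=n-1$, and let $m$ be large. For $a\ne0$ write $\hat a:=a/|a|$ and $\tau(a):=-\ln|a|$. Angular distance is denoted by $\theta$. For a set $V$, let $\#V$ be the number of sample points in $V$, and call $m\mu(V)$ its *mass*. For each $t$ we fix a maximal $t$-separated subset of $\omega_n$, the *$t$-net*. Its Voronoi regions are its *cells*.

The set $\operatorname{Cap}(x,r):=\{a\in\Omega_n\mid a^Tx>\cos r\}$ has measure $g(r)$. For $r\le1$ it lies between

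$$\{\theta(\hat a,x)\le r/2,\ |a|\ge1-r^2/8\}\quad\text{and}\quad\{\theta(\hat a,x)\le r,\ |a|\ge1-r^2\}.$$

Hence (4) gives $g(r)\asymp r^dH(r^2)$. So there is $D\ge d$ with $c\lambda^d\le g(\lambda r)/g(r)\le C\lambda^D$ whenever $\lambda\ge1$ and $\lambda r\le\pi$. Consequently

$$cm^{-1/d}\le\rho\le Cm^{-1/D},\qquad c\lambda^{1/D}\le\frac{\rho_{\lambda p}}{\rho_p}\le C\lambda^{1/d}\quad(1\le p\le\lambda p\le m).\tag{12}$$

The sample is almost surely in general position. Then $n$ sample points span a boundary simplex $F$ exactly when the cap $\operatorname{Cap}(x_F,r_F)$, $r_F<\pi/2$, cut off by their hyperplane contains no sample point. Let $r^*$ be the largest radius of an empty cap. If $r^*<\pi/2$, polarity gives

$$\max_{x\in X}|x|=1/\cos r^*.\tag{13}$$

Let $f(t):=-\ln\cos t$. Every sample point $a$ with $\theta(\hat a,x_F)<\pi/2$ satisfies

$$f(\theta(\hat a,x_F))+\tau(a)\ge f(r_F),\tag{14}$$

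with equality for the vertices of $F$. We have $f(t)\le t^2$ on $[0,1]$. Since $f'\ge0$ and $f''\ge1$ on $[0,\pi/2)$,

$$f(t')\ge f(t)-\varepsilon\quad\Longrightarrow\quad t'\ge t-\sqrt{2\varepsilon}.\tag{14.1}$$

Let $\operatorname{wd}(F)\le2r_F$ be the largest angle between two vertices of $F$. Like Borgwardt and Küfer, we start from an additive decomposition.

**Lemma 1:**

*We have $Z=\sum_Fw(F)$, summed over the boundary simplices, where the weight $w(F)$ depends only on $F$ and $0\le w(F)\le C\operatorname{wd}(F)^\kappa$. Any $k$ sample points span at most $Ck^q$ boundary simplices.*

*Proof:* In case (B), $w(F)$ is the indicator that $F$ is counted in (2). In case (A), it is the average of this indicator. A uniform great circle meets a spherical ball of radius $t$ with probability at most $Ct^{n-2}$, which gives the bound on $w(F)$. Boundary simplices spanned by $k>n$ given points are facets of their convex hull. By the upper bound theorem of McMullen (1970), that hull has $O(k^q)$ facets. □

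We now fix $\gamma>0$ so small that

$$p\rho^\kappa m^{(n+1)\gamma}\le m^{-\gamma}\Psi(p)\quad(1\le p\le m),\qquad \Phi(m^{3\gamma})\le\sigma.\tag{15}$$

To see that this is possible, note that $\sigma=\rho^\kappa\sqrt N$ and $N\ge cm^{1/D}$. For $p\le\sqrt N$ we have $p\rho^\kappa\le N^{-1/4}\sigma\sqrt p$. For $p\ge\sqrt N$ we have

$$\frac{\Phi(p)}{p\rho^\kappa}=\Big(\frac{\rho_p}\rho\Big)^\kappa\frac{p^{q-1}}{\ln^qm}\ge\frac{cN^{1/(2D)}}{\ln^qm},$$

because $\kappa\ge1$ or $q\ge2$. Finally, $\Phi(m^{3\gamma})\le C\rho^\kappa m^{3\gamma(q+1)}$.

Put $r_j:=2^j\rho$ and $M_j:=mg(r_j)\ge c2^{jd}$. Let $J$ be the first index with $M_J\ge m^\gamma$. Then $M_{J+1}\le Cm^\gamma$ and $r_J=o(1)$.

The cells $Q$ of the $r_j$-net, with centres $x_Q$, are said to have *level* $j$. For them we put $U_Q:=\operatorname{Cap}(x_Q,3r_j)$. The sets $U_Q$ of one level have bounded overlap. The level of a boundary simplex $F$ is the least $j\ge0$ with $r_F\le r_j$, and $F$ *belongs to* the cell $Q$ of that level containing $x_F$. Its closed cap then lies in $U_Q$.

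Call $F$ *regular* if $j\le J$ and $\#U_Q\le m^{2\gamma}$. Let $Z_Q$ be the total weight of the regular simplices belonging to $Q$. It depends only on the sample in $U_Q$.

For a family $\mathcal Q$ of cells of levels at most $J$, put $Z_{\mathcal Q}:=\sum_{Q\in\mathcal Q}Z_Q$. Let $z_{\mathcal Q}$ be its mean when the sample is replaced by a Poisson process of intensity $m\mu$. For the family of all these cells we write $Z_{\rm reg}$ and $z$.

**Lemma 2:**

*We have $z\le C/\rho$. For every $\mathcal Q$ and $p\ge1$, with probability at least $1-Ce^{-p}$,*

$$-C\sigma\sqrt p\le Z_{\mathcal Q}-z_{\mathcal Q}\le C\sigma\sqrt p+Cp\rho^\kappa m^{(n+1)\gamma}.\tag{16}$$

*Proof:* Consider first the Poisson process. At most $Cr_j^{-(\kappa+1)}$ cells of level $j$ can contribute: in case (B), the centre must be within $2r_j$ of the arc from $u$ to $v$.

By lemma 1, $Z_Q\le Cr_j^\kappa(\#U_Q)^q$. If $j\ge1$ and $Z_Q\neq0$, one of a bounded number of fixed caps of radius $r_j/4$ is empty. This has probability at most $Ce^{-cM_j}$. The Cauchy–Schwarz inequality therefore gives, for all $j\ge0$,

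$$\mathrm E(Z_Q^2)\le Cr_j^{2\kappa}e^{-cM_j}.\tag{17}$$

Hence $z\le C/\rho$, and the second moments of level $j$ sum to at most $C4^{-j}\sigma^2$.

Split each level into a bounded number of classes such that, within a class, the $U_Q$ are disjoint and their union $V$ has $\mu(V)\le1/2$. The $Z_Q$ of a class are independent and bounded by $B:=Cr_J^\kappa m^{2q\gamma}$.

We use the following forms of Bernstein's inequality, cf. Boucheron, Lugosi and Massart (2013), chapter 2. If independent variables take values in $[0,B]$ and their second moments sum to $\nu$, then their centred sum lies in $[-\sqrt{2\nu t},\sqrt{2\nu t}+Bt]$ with probability at least $1-2e^{-t}$.

The original sample restricted to $V$ has, with respect to the Poisson process on $V$, the density

$$\frac{\mathrm P\big(\operatorname{Poi}(m-m\mu(V))=m-\#V\big)}{\mathrm P(\operatorname{Poi}(m)=m)}\le C,$$

by Stirling's formula. Thus the same interval is valid for the original sample with probability at least $1-Ce^{-t}$. Take $t=p+j$ and sum over classes and levels. Since $J\le C\ln m$ and $B\ln^2m\le C\rho^\kappa m^{(n+1)\gamma}$, we obtain (16). □

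To control the irregular simplices we show that the vertices of wide simplices are confined to a small set, whatever the sample is. This is the source of the logarithm in $\Phi$.

Given $r$ and $\eta$, put $\varepsilon:=\eta^6r^2/2$. A *layer* is a set $\{i\varepsilon\le\tau(a)<(i+1)\varepsilon\}$ with an integer $0\le i\le r^2/\varepsilon$. A *box* is the part of a layer whose directions lie in one cell of the $\eta^3r$-net.

**Lemma 3:**

*Let $0<r,\eta\le1/100$ and $x\in\omega_n$. Consider all boundary simplices with $\theta(x_F,x)\le r$, $r_F\le r$ and $\operatorname{wd}(F)\ge\eta r$. Their vertices are covered by at most $C\eta^{-3n-3}$ boxes of total measure at most $C\eta g(r)$.*

*Proof:* Such a vertex $a$ has $\theta(\hat a,x)\le2r$ and $\tau(a)\le r^2$. This bounds the number of boxes by $C\eta^{-3d}\eta^{-6}$.

Fix a layer. For each of the vertices $a$ in it, choose one of the simplices $F$ containing it. Put $\ell:=\eta^2r$. Say that $a$ has type 1 if $\theta(\hat a,x_F)\ge\ell$, and type 2 otherwise. For each type we find numbers $L,\lambda$ and points $o(a)\in\omega_n$ such that, for all $a,a'$ of this type and layer,

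$$\theta(\hat a,o(a))\ge L,\qquad \theta(\hat a',o(a))\ge\theta(\hat a,o(a))-\lambda.\tag{18}$$

For type 1 take $o(a):=x_F$, $L:=\ell$ and $\lambda:=\sqrt{2\varepsilon}=\eta^3r$. Then (18) follows from (14) and (14.1).

For type 2 choose a vertex $a^*$ of $F$ at angle at least $L:=\eta r/2$ from $a$, and let $o=o(a)$ be its direction. Let $F'$ be the simplex chosen for $a'$. By (14),

$$\begin{aligned}f(\theta(o,x_{F'}))+\tau(a^*)&\ge f(r_{F'})\ge\tau(a')\ge\tau(a)-\varepsilon\\&\ge f(r_F)-f(\ell)-\varepsilon\\&=f(\theta(o,x_F))+\tau(a^*)-f(\ell)-\varepsilon.\end{aligned}$$

So (14.1) gives $\theta(o,x_{F'})\ge\theta(o,x_F)-2\ell$. Since $\hat a$ and $\hat a'$ are within $\ell$ of $x_F$ and $x_{F'}$, respectively, (18) holds with $\lambda:=4\ell$.

In both cases $\eta^3r\le\lambda\le8\eta L$. Move each $o(a)$ along the geodesic towards $\hat a$ until its distance from $\hat a$ is exactly $L$, and call the resulting finite set $O$. By (18), every $\hat a$ of the given type has distance between $L-\lambda$ and $L$ from $O$. The cells containing these directions therefore lie in

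$$S:=\{y\in\omega_n\mid L-3\lambda\le\theta(y,O)\le L+2\lambda\}.$$

Use polar coordinates in the Voronoi region of each point of $O$, which is star-shaped about that point. A ray meeting $S$ inside the region does so in length at most $5\lambda$. Its part at distances between $L/2$ and $3L/4$ also lies in the region. The volume density is constant on $[L/2,2L]$ up to bounded factors. Thus

$$\operatorname{vol}(S)\le C(\lambda/L)\operatorname{vol}\{y\mid\theta(y,O)\le L\}\le C\eta r^d.$$

Summing over types and layers gives measure at most $C\eta r^dH(2r^2)\le C\eta g(r)$. □

**Lemma 4:**

*Let $m^{3\gamma}\le p\le m/\sqrt{\ln m}$. With probability at least $1-Ce^{-p}$, we have $r^*\le C\rho_p$, and there is a set of at most $Cp/\ln m$ marked sample points such that the irregular simplices with an unmarked vertex have total weight at most $m^{-c}(r^*)^\kappa p^q$. In particular,*

$$Z-Z_{\rm reg}\le C(r^*)^\kappa(p/\ln m)^q\le C\Phi(p).\tag{19}$$

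*Proof:* Put $\eta:=m^{-\gamma/(6n+6)}$. Let $\mathcal B$ consist of the following sets, for all $j$ with $r_j\le1/100$:

- the sets $U_Q$ of level $j$;
- the caps of radius $r_j/4$ centred on the $r_j/4$-net;
- the boxes for $r=r_j$;
- the *columns* $\{\theta(\hat a,y)\le2\eta r_j,\ \tau(a)\le r_j^2\}$, with $y$ in the $\eta r_j$-net.

By (12), $|\mathcal B|\le m^C$. Hence there are at most $e^{Cp}$ unions $V$ of at most $p/\ln m$ members of $\mathcal B$. We have $\mathrm P(\#V=0)\le e^{-m\mu(V)}$ and $\mathrm P(\#V\ge k)\le(em\mu(V)/k)^k$. Thus, with probability at least $1-Ce^{-p}$, all these unions satisfy

$$\#V=0\ \Longrightarrow\ m\mu(V)\le Cp,\tag{20.1}$$

$$\#V\le C(m\mu(V)+p),\tag{20.2}$$

$$m\mu(V)\le p\sqrt\eta\ \Longrightarrow\ \#V\le Cp/\ln m.\tag{20.3}$$

We work on this event. Every union used below has $O(pm^{-\gamma/2}\ln m)$ members and is therefore admissible.

If $r^*\ge\rho$, the largest empty cap contains a cap from $\mathcal B$ of radius at least $cr^*$. So (20.1) gives $r^*\le C\rho_p=o(1)$. In particular, only $O(\ln m)$ levels occur, and each has $M_j\le Cp$.

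*Irregular simplices of level at most $J$.* Each lies in a set $U_Q$ of level $J+1$ with $\#U_Q>m^{2\gamma}$. A union of $\lceil pm^{-2\gamma}\rceil$ such sets would have mass $O(pm^{-\gamma})$ and, by bounded overlap, contain at least $cp$ points. This contradicts (20.3). So there are fewer such sets, and by (20.3) their union contains at most $Cp/\ln m$ points. We mark these points.

*Simplices of level $j>J$ with $\operatorname{wd}(F)\ge\eta r_j$.* Call a cell *active* if some boundary simplex belongs to it. If $Q$ is active of level $j$, then $U_Q$ contains an empty member of $\mathcal B$ of mass at least $cM_j$. By bounded overlap and (20.1), there cannot be $\lceil Cp/M_j\rceil$ such cells. Their number is thus at most $Cp/M_j$.

Apply lemma 3 to each active cell. Over all levels $j>J$, the vertices in question are covered by $O(pm^{-\gamma/2}\ln m)$ boxes of total mass $O(\eta p\ln m)$. By (20.3) there are at most $Cp/\ln m$ such vertices. We mark them.

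*Simplices of level $j>J$ with $\operatorname{wd}(F)<\eta r_j$.* Let $V_j$ be the union of the $U_Q$ over the active cells of level $j$. By (20.2), $\#V_j\le Cp$. Each simplex in question has all its vertices in $W\cap V_j$ for some column $W$ of level $j$. The numbers $k_W:=\#(W\cap V_j)$ satisfy $\sum_Wk_W\le Cp$.

At most $C/\eta$ columns per level have $k_W>\eta p$, and each has mass at most $C\eta^dM_j\le C\eta^2p$. By (20.3), these columns together contain at most $Cp/\ln m$ points. We mark these too.

By lemma 1, the remaining columns contribute weight at most

$$C\sum_j(\eta r_j)^\kappa\sum_{k_W\le\eta p}k_W^q\le C\eta^{\kappa+q-1}(r^*)^\kappa p^q\ln m.$$

Since $\kappa+q-1\ge1$, this proves the claim on unmarked vertices. Applying lemma 1 to the marked points gives (19). □

*Proof of the upper bounds in theorem 1:* Put $p_1:=m/\sqrt{\ln m}$. Use lemma 2 with parameter $p$ and lemma 4 with parameter $\max(p,m^{3\gamma})$. By (15),

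$$\mathrm P\big(|Z-z|>C\Psi(p)\big)\le Ce^{-p},\qquad1\le p\le p_1.\tag{21}$$

Moreover, $\Psi(\lambda p)\le C\lambda^{q+1}\Psi(p)$ for $1\le p\le\lambda p\le m$, and always $|Z-z|\le Cm^q$. Integrating (21) gives, for $1\le p\le m/\ln^2m$,

$$(\mathrm E|Z-z|^p)^{1/p}\le C\Psi(p)+Cm^qe^{-p_1/p}\le C\Psi(p).$$

In particular,

$$|\mathrm E(Z)-z|\le C\sigma,\qquad\operatorname{Var}(Z)\le C\sigma^2,\qquad \mathrm E(Z)\le C/\rho.\tag{22}$$

So $z$ may be replaced by $\mathrm E(Z)$. Increasing $p$ by a constant removes the factor in front of $e^{-p}$. This proves the upper bounds in (7) and (8). The one in (9) follows from $Z\ge Z_{\rm reg}$ and the left side of (16). □

For the lower bounds we need a Delaunay triangulation with $\Theta(K^q)$ faces of codimension one on $O(K)$ points, all close to one fixed simplex. We obtain it by feeding one sawtooth into the next. This principle is familiar from the deformed products of Amenta and Ziegler (1999) and, in another setting, from Telgarsky (2016).

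**Lemma 5:**

*There are a constant $A_0\ge1$ and a $(d-1)$-simplex $\Delta\subset e_1^\perp\subset\mathbb R^d$ with centroid $0$ that have the following property. For every $b\in(0,1]$ and every integer $K\ge1$, there is a set $P$ of at most $nK$ points of norm at most $A_0$, with $K^q$ distinct subsets $I$ of size $d$ such that:*

i) *the points of $I$ can be matched to the vertices of $\Delta$ at distances at most $b$;*

ii) *for some $x$ with $|x|\le A_0$, the function $|y-x|^2$ is constant on $I$ and larger by at least $(b/(8K^2))^{2^q}$ on $P\setminus I$.*

*Proof:* Write $\mathbb R^d=\mathbb R^q\times\mathbb R^{d-q}$. Let $e_1,\dots,e_q$ be the standard basis of the first factor. Let $c_1,\dots,c_{d-q+1}$ be affinely independent points of the second. There are $q$ of them for even $n$ and $q+1$ for odd $n$.

The vertices of $\Delta$ are $c_j\pm e_{j+1}$ for $j<q$, and $c_j$ for $j\ge q$. A common translation of the $c_j$ puts the centroid at $0$.

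Set $\varepsilon_1:=b/K$ and $\varepsilon_{j+1}:=\varepsilon_j^2/(8K)$. Let $P$ be the union of the groups

$$P_j:=\{c_j+i\varepsilon_je_j+(-1)^ie_{j+1}\mid 0\le i\le K\}\quad(j<q),\tag{23}$$

$$P_q:=\{c_q+i\varepsilon_qe_q\mid0\le i\le K\},\tag{23.1}$$

and, for odd $n$, $P_{q+1}:=\{c_{q+1}\}$.

Given $(i_1,\dots,i_q)\in\{0,\dots,K-1\}^q$, let $I$ consist of the points $i_j$ and $i_j+1$ of $P_j$ for $j<q$, the point $i_q$ of $P_q$, and $P_{q+1}$ if present. Then i) holds.

We construct $x=(\xi,\chi)$. Put $\xi_q:=i_q\varepsilon_q$ and, for $j=q-1,\dots,1$,

$$t_j:=\frac12+\frac{2(-1)^{i_j}\xi_{j+1}}{\varepsilon_j^2},\qquad\xi_j:=(i_j+t_j)\varepsilon_j.$$

Inductively $0\le\xi_{j+1}\le K\varepsilon_{j+1}$, so $t_j\in[1/4,3/4]$.

For $j<q$, the squared distance from $x$ to the point $i$ of $P_j$ equals, up to a term independent of $i$,

$$(\xi_j-i\varepsilon_j)^2-2(-1)^i\xi_{j+1}.$$

By the choice of $t_j$, the values at $i_j$ and $i_j+1$ agree. Compare any other index with the one of these two that has the same parity. Its value is larger by at least $\min(4-4t_j,4t_j)\varepsilon_j^2\ge\varepsilon_j^2$. Within $P_q$, the point $i_q$ is nearest, with margin $\varepsilon_q^2$.

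It remains to make the minimal squared distances to the different groups equal. This is a linear system for $\chi$ with a fixed invertible matrix and a bounded right side, so its solution is bounded. Finally, $\varepsilon_q^2\ge(b/(8K^2))^{2^q}$. □

Fix $b$ so small that the following holds. Every simplex whose vertices are within $2b$ of those of $\Delta$ is uniformly nondegenerate. It is also crossed transversally, in its relative interior, by every line that passes within $b$ of $0$ with direction within $b$ of $e_1$.

We transfer $P$ to a neighbourhood of a *site* $x_0\in\omega_n$, using coordinates with $x_0=e_n$. In case (B), sites are taken in the middle third of the arc from $u$ to $v$, with $e_1$ tangent to the arc. For small $r$ consider the stereographic chart

$$\varphi(\bar x,x_n):=\frac{2\bar x}{r(1+x_n)},\qquad(\bar x,x_n)\in\omega_n.$$

On bounded parts of the chart, it multiplies distances by $(1+O(r^2))/r$.

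Given $\zeta\in(0,1]$, the pigeonhole principle yields $t\in[1-r^2,1]$ such that the *shell* $\{a\in\Omega_n\mid t\le|a|\le t+\zeta r^2\}$ has measure at least $\zeta H(r^2)/2$. Let $[y,R]$ be the set of shell points with $|\varphi(\hat a)-y|\le R$, and call $[y,\zeta]$ the *spot* of $y$. For bounded $y$,

$$\mu([y,\zeta])\ge c\zeta^ng(r).\tag{24}$$

Put $U:=\operatorname{Cap}(x_0,Ar)$, where $A$ is a sufficiently large constant, independent of $K$ and $\zeta$.

**Lemma 6:**

*Let $r\le c$ and $\zeta\le cK^{-2^{q+1}}$. Suppose that the sample in $U$ consists of one point in each spot of $P$ and possibly further shell points with $|\varphi(\hat a)|\ge4A_0$. Then the boundary simplices with a vertex in a spot of $P$ have total weight at least $cr^\kappa(K^q-1)$. The constants do not depend on $K$, $\zeta$ or $r$.*

*Proof:* Write $a/t=(\bar a,a_n)$ and define

$$y(a):=\frac{2\bar a}{r(1+a_n)},\qquad h(a):=\frac{4(1-a_n)}{r^2(1+a_n)}.$$

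For $|a|=t$ we have $(y,h)=(\varphi(\hat a),|\varphi(\hat a)|^2)$ exactly. For shell points in $U$, the same holds up to $O(\zeta)$.

Take $I$ and $x$ from lemma 5, and let $R\le2A_0$ be the common distance from $x$ to the points of $I$. The function $h-2x^Ty+|x|^2-R^2$ is $O(\zeta)$ at the $d$ sample points corresponding to $I$. Adding an affine function of $y$ with coefficients $O(\zeta)$, we obtain a function $h-2x'^Ty+\nu$ that vanishes there. By lemma 5 ii) and the bound on $\zeta$, it is positive at all other sample points in $U$. The coefficients $x'$ and $\nu$ are bounded.

Multiplication by $r^2(1+a_n)/4$ turns this function into

$$(1+r^2\nu/4)-(1-r^2\nu/4)a_n-r\,x'^T\bar a,$$

which is affine in $a$ and positive at $0$. The part of $\Omega_n$ where it is nonpositive is a closed cap of radius $O(r)$, centred within $O(r)$ of $x_0$. This cap lies in $U$ if $A$ is large. Thus each of the $K^q$ sets $I$ yields an $(n-2)$-dimensional face of $Y$ that misses the origin.

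In the gnomonic chart $\bar a/(ra_n)=\varphi(\hat a)+O(r^2)$, great circles are lines. The radial projections of our faces are simplices with vertices within $2b$ of those of $\Delta$. By the choice of $b$, the arc from $u$ to $v$ crosses all of them in case (B). In case (A), this holds for a set of pairs $(u,v)$ of probability at least $cr^{n-2}$.

Between two crossings, the arc stays in the convex cone generated by the sample. Hence at every crossing except possibly the last, it enters the projection of a boundary simplex containing the crossed face. The crossing is the first point of the arc in that projection. These $K^q-1$ simplices are therefore distinct and are counted in (2). □

Lemma 6 is deterministic and has a consequence of independent interest.

**Theorem 3:**

*Let $n\ge3$, $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-(n-1)/2}$. Among simple polytopes $X\subset(1+\varepsilon)\Omega_n$ of the form (1) with all $|a_i|=1$,*

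$$\sup_Xs(X)\asymp\varepsilon^{(n-2)/2}m^{\lfloor n/2\rfloor},\tag{25}$$

*with constants depending only on $n$.*

*Proof:* By (13), $r^*\le C\sqrt\varepsilon$, so lemma 1 gives the upper bound. For the lower bound, use lemma 6 with $t=1$, $r=c\sqrt\varepsilon$ and $K=\lfloor m/(2n)\rfloor$. At least $m/2$ points remain. Place them in general position on $\omega_n\setminus U$, so densely that $r^*\le Cr$. For small $c$, (13) gives $X\subset(1+\varepsilon)\Omega_n$. □

**Remark on theorem 3:**

Amenta and Ziegler (1999) showed that a single shadow can have order $m^{\lfloor n/2\rfloor}$. Shewchuk (2004) proved the corresponding statement for a line stabbing a Delaunay triangulation. Theorem 3 attains this order for the average shadow of an almost spherical polytope. Kelner and Spielman (2006) proved that random shadows of round polytopes have nearly linear expected size once the right sides are randomly perturbed. For $n\ge4$, (25) shows that the perturbation cannot be omitted.

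We next prove the Gaussian lower bounds. Resampling finitely many points in many disjoint caps is a standard way to bound variances from below, cf. Reitzner (2005). Here lemma 6 guarantees that the resampling changes $Z$.

**Lemma 7:**

*We have $\mathrm E(Z)\ge c/\rho$. For $1\le p\le N$ and either sign,*

$$\mathrm P\big(\pm(Z-\mathrm E(Z))\ge c\sigma\sqrt p\big)\ge e^{-Cp}.\tag{26}$$

*Proof:* Take $r=\rho$, and choose at least $cN$ sites with disjoint caps $U$. Constants $K$, $\varepsilon$ and $\zeta$ will be fixed in this order.

Let $\mathcal N$ be a finite $1/10$-dense subset of the unit sphere of $\mathbb R^d$. Choose $y^*\perp e_1$ with $|y^*|=6A_0$. The *outer fence* is $20A_0\mathcal N$, and the *inner fence* is $y^*+\varepsilon\mathcal N$. Let $\mathcal D$ be $[0,10A_0]$ with the spots of the inner fence removed.

Call a site *good* if the sample in $U$ consists of one point in each fence spot and $|P|$ *free* points in $\mathcal D$. All these sets have mass $\asymp1$, so a site is good with probability at least $c$. Hence, with probability at least $c$, at least $cN$ sites are good.

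*Effect of a fence.* Let $y_0+R\mathcal N$ be either fence of a good site. Suppose that $\operatorname{Cap}(x,r')$, $r'<\pi/2$, contains no sample point of this fence, and that its closure contains a point $a\in[y_0,R/2]$. We claim that

$$|\varphi(x)-y_0|<R.\tag{27}$$

Otherwise the geodesic from $\hat a$ to $x$ meets the sphere $|\varphi-y_0|=R$. It does so at distance at least $0.4R\rho$ from $\hat a$, and at most $0.2R\rho$ from the direction of some fence point $a'$. Then $\theta(\hat a',x)\le\theta(\hat a,x)-0.2R\rho$. On the other hand,

$$f(\theta(\hat a',x))+\tau(a')\ge f(r')\ge f(\theta(\hat a,x))+\tau(a),$$

and $|\tau(a)-\tau(a')|\le2\zeta\rho^2$. By (14.1), $\theta(\hat a',x)\ge\theta(\hat a,x)-2\sqrt\zeta\rho$. This is a contradiction when $\sqrt\zeta<R/10$, which proves (27).

For the outer fence, (27) gives $\theta(x,x_0)\le C\rho$. For any of its points $a'$ we then have $f(r')\le f(\theta(\hat a',x))+\tau(a')\le C\rho^2$. These constants do not depend on $A$. Thus, for large $A$, every such cap whose closure meets $\mathcal D$ has its closure in $U$.

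*Independence.* Let $\mathcal F$ be generated by the set of good sites, the labels of their free points and the positions of all other points. Given $\mathcal F$, the free points are independent, with law $\mu$ conditioned on their sets $\mathcal D$.

For a good site $i$, let $\xi_i$ be the total weight of the boundary simplices whose closed caps meet its set $\mathcal D$. By the preceding step, $\xi_i$ depends only on the sample in its cap $U$, and no simplex is counted at two sites. The free points affect no other simplex. So $Z-\sum_i\xi_i$ is $\mathcal F$-measurable, and the $\xi_i$ are conditionally independent.

*Nondegeneracy.* With conditional probability at least $c$, the free points of site $i$ occupy the spots of $P$. Then lemma 6 gives $\xi_i\ge c_1(K^q-1)\rho^\kappa$.

With conditional probability at least $c$, they all lie in $[y^*,\varepsilon/2]$ instead. Consider then a boundary simplex $F$ with a free vertex. All its vertices lie in $U$, hence in the shell. By (27) for the inner fence, followed by (14) and (14.1), their directions are within $C\varepsilon\rho$ of $\varphi^{-1}(y^*)$. Thus $w(F)\le C\varepsilon\rho^\kappa$ in case (A). In case (B), $w(F)=0$, because $y^*$ is off the arc. The fence points alone span a bounded number of simplices. Hence $\xi_i\le C_1(1+\varepsilon K^q)\rho^\kappa$.

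The constants $c_1,C_1$ do not depend on $K,\varepsilon,\zeta$. Choose $K$ large, then $\varepsilon$ small, then $\zeta$ small, so that the first bound exceeds the second by $\rho^\kappa$. We obtain

$$0\le\xi_i\le C\rho^\kappa,\qquad\mathrm E(\xi_i\mid\mathcal F)\ge c\rho^\kappa,\qquad\operatorname{Var}(\xi_i\mid\mathcal F)\ge c\rho^{2\kappa}.\tag{28}$$

In particular, $\mathrm E(Z)\ge cN\rho^\kappa=c/\rho$.

*Deviations.* By (22) and Chebyshev's inequality, with probability at least $c$ there are at least $cN$ good sites and also $|\mathrm E(Z\mid\mathcal F)-\mathrm E(Z)|\le C\sigma$. On this event split the good sites into $l\le cN$ blocks of size at least $cN/l$.

By (28), the centred sum over a block has conditional variance at least $c\sigma^2/l$. Its fourth moment is at most a constant times its squared variance. By the Paley–Zygmund inequality, it therefore exceeds $c\sigma/\sqrt l$ with probability at least $c$, and so does its negative. Independence of the blocks yields

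$$\mathrm P\big(\pm(Z-\mathrm E(Z))\ge c\sigma\sqrt l-C\sigma\big)\ge c^{\,l+1}.$$

Take $l=\max(l_0,\lfloor cp\rfloor)$ with a large constant $l_0$. □

*Proof of the lower bounds in theorem 1:* Lemma 7 completes iii) and the estimate of the mean. The lower bound in (7) follows from the one in (8), which we now prove. Let $C_2>1$ be a large constant.

If $\Phi(p)\le C_2\sigma\sqrt p$, then (15) implies $p\le N$, and lemma 7 gives the claim.

Otherwise $p>m^{3\gamma}$, by (15). Take one site, with $r=\rho_p=o(1)$, $K=\lfloor p/\ln m\rfloor$ and $\zeta=cK^{-2^{q+1}}$. Let $\mathcal E$ be the event that the first $|P|$ sample points occupy the spots of $P$ and all others avoid $U$. By (24),

$$\mathrm P(\mathcal E)\ge m^{-CK}(1-\mu(U))^m\ge e^{-C_3p}.$$

On $\mathcal E$, lemma 6 shows that the simplices with a vertex in $U$ have total weight at least $c\Phi(p)$.

Let $\mathcal Q$ consist of the cells of level at most $J$ with $U_Q\cap U=\emptyset$. Then $Z_{\mathcal Q}$ counts none of these simplices. At level $j$, we have omitted at most $C(r/r_j)^{\kappa+1}$ cells that can contribute. So (17) and (12) give

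$$z-z_{\mathcal Q}\le Cr^{\kappa+1}/\rho\le Cr^\kappa p^{1/d}=o(\Phi(p)).$$

Apply lemma 2 with parameter $(C_3+1)p$. Outside an event of probability at most $\mathrm P(\mathcal E)/2$, it gives $Z_{\mathcal Q}\ge z_{\mathcal Q}-C\sigma\sqrt p$. Using (22), we conclude that with probability at least $e^{-C_3p}/2$,

$$Z-\mathrm E(Z)\ge c\Phi(p)-C\sigma\sqrt p.$$

These constants do not depend on $C_2$. For large $C_2$, the right side is at least $c\Psi(p)$. □

*Proof of the corollary:* Here $\rho_p\asymp(p/m)^{1/\beta}$ and $N\asymp m^{(\kappa+1)/\beta}$. Let $T$ be as in (10) in case (A), and put $T:=m^{1/(q\beta)}\ln m$ in case (B). In both cases $T\le Nm^{-c}\le Cm^{1-c}$. For fixed $\lambda>0$,

$$\Phi(\lambda T)\asymp\lambda^{q+\kappa/\beta}/\rho,\qquad\sigma\sqrt T=o(1/\rho),\tag{29}$$

with constants independent of $\lambda$. Apply (8) with $p=\lambda T$, once for small and once for large $\lambda$. For lower deviations use $\sigma\sqrt N=1/\rho$, and apply (9) with $p=c\delta^2N$ and with $p=N$. □

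*Proof of theorem 2:* The conditioning event has probability at least $e^{-C_4T}$. Put $p:=2C_4T$. By (15) and (29), this lies in the range of lemma 4. The conclusions of lemmas 2 and 4 therefore hold with conditional probability tending to one.

By (15), (16), (22) and (29), they give $Z_{\rm reg}=(1+o(1))\mathrm E(s)$. The irregular simplices with an unmarked vertex contribute $o(\mathrm E(s))$. So the simplices spanned by the $O(T/\ln m)$ marked points contribute at least $(\delta-o(1))\mathrm E(s)$.

Finally, (19) gives

$$c/\rho\le s-Z_{\rm reg}\le C(r^*/\rho_p)^{n-2}\Phi(p)\le C(r^*/\rho_p)^{n-2}/\rho.$$

Hence $r^*\ge c\rho_p$. Together with $r^*\le C\rho_p$ and (13), this proves (11). □
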